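# Universal Compression of Hierarchical Backoff Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the redundancy of backoff language models. The model space consists of all hierarchical species sampling sources: each context draws its active vocabulary from its backoff distribution, and its weights from an arbitrary prior shared by the contexts of the same length. We construct a sequential smoothing method that codes every text of $n$ words within $O(n/\log^2 n)$ bits of the best such source. The constant depends neither on the vocabulary size $V$ nor on the context length, which may be unbounded. The bound is tight already for bigrams. More precisely, for each fixed context length $k\ge1$ and all $V\ge n^{1/(k+3)}$, both the worst-case and the average-case redundancy have order $\min\{V^{2k/3}n^{1/3},\,n/\log^2 n\}$. In contrast, the sequential bigram forms of Jelinek-Mercer, Kneser-Ney, and interpolated additive smoothing have redundancy $\Omega(n)$ when $V=n$. Our method is not computationally efficient.

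*Key words:* Backoff, smoothing, redundancy, large alphabets, species sampling

## 1 Introduction

Most contexts in a text occur only a few times. A language model must therefore decide from very little evidence how far to trust the words it has seen in a context, and how much probability to hand to a shorter one. Smoothing methods differ mainly in how they make this decision, and they are usually ranked by experiment [2].

Jevtić and Orlitsky [1] proposed ranking them by worst-case redundancy, noting that experiments cannot show how much a future method might gain. They carried out this program for additive rules in a single context. They also argued that backoff models owe their advantage to the way they discover the active vocabulary of each context. The backoff models themselves, including their new interpolated additive model, were compared only empirically.

To extend the program to backoff, one needs a suitable model space. The space of all Markov sources is too large, since its per-word redundancy does not diminish uniformly in the vocabulary, even when the names of the words are ignored [3, 4]. A space with a few discount parameters is too small to say anything about other ways of discounting.

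We use the hierarchical species sampling models [5], with no restriction on their priors, and call them *backoff sources*. They include the hierarchical Dirichlet and Pitman-Yor models [6, 7, 8] and the sequence memoizer [9]. Interpolated Kneser-Ney smoothing [10, 2] is not itself such a source, but is an approximation to the Pitman-Yor model [8]. The choice is canonical in one respect: species sampling is the only way of generating a distribution from its backoff distribution that commutes with renaming and merging words.

We show that this space is universally compressible, and determine the rate. One sequential method has worst-case redundancy $O(n/\log^2 n)$, uniformly over vocabulary sizes and context lengths. For fixed context length $k\ge1$ and $V^k\ge n/\log^3 n$, no method does better by more than a factor depending on $k$, even on average.

The rate has a simple interpretation. Learning how to smooth a context that occurs $L$ times costs about $L^{1/3}$ bits if it is done in isolation. Experience from other contexts can save about $\log n$ of these bits, but no more. Contexts that occur much less than $\log^3 n$ times are therefore nearly free. The hardest texts have about $n/\log^3 n$ contexts, each costing about $\log n$ bits.

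Section 2 defines and characterizes backoff sources. Section 3 reviews known redundancy bounds, and treats first one context and then many contexts with a common prior. Section 4 builds the universal model, and Section 5 proves the lower bound. Section 6 shows that the standard bigram methods have linear redundancy when $V=n$. Section 7 lists open problems.

## 2 Backoff Models

### 2.1 Backoff Sources

Let $\mathcal A$ be a vocabulary of $V\ge2$ words. A *context* is a finite string $u$ of words, of length $|u|\ge0$. The *parent* $u'$ of a nonempty context is obtained by deleting its oldest word.

A *weight sequence* is a sequence $a=(a_1\ge a_2\ge\dots\ge0)$ with $a_0\stackrel{\rm def}=1-\sum_{i\ge1}a_i\ge0$. A *prior* is any probability distribution over weight sequences. Given a prior $\Pi$ and a distribution $G$ over words, draw $a\sim\Pi$ and, independently, i.i.d. words $Y_1,Y_2,\ldots\sim G$. Let $\mathcal S(\Pi,G)$ be the law of the random distribution

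$$\sum_{i\ge1}a_i\,\delta_{Y_i}+a_0\,G. \tag{1}$$

The words $Y_i$ form the active vocabulary, and $a_0$ is the weight left to the backoff distribution. The *trivial* prior has $a_0=1$ and returns $G$ itself.

A *backoff source* is specified by a sequence of priors $\mathbf\Pi=(\Pi_0,\Pi_1,\dots)$. Draw $G_\emptyset\sim\mathcal S(\Pi_0,U)$, where $U$ is uniform over $\mathcal A$. Then draw $G_u\sim\mathcal S(\Pi_{|u|},G_{u'})$ for each nonempty context, using independent randomness. The probability of a text is

$$P_{\mathbf\Pi}(w_1^n)\stackrel{\rm def}=E\prod_{i=1}^nG_{w_1^{i-1}}(w_i).$$

The source has *memory* $k$ if $\Pi_j$ is trivial for all $j>k$, so that $k=1$ gives bigrams and $k=2$ gives trigrams. We denote these sources by $\mathcal P_{V,k}$, and all backoff sources by $\mathcal P_{V,\infty}$.

For example, let $\Pi_k$ be the law of the weights of a Dirichlet process with concentration $V\delta$, and let the other priors be trivial. The resulting source applies the add-$\delta$ rule in each context of length $k$.

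### 2.2 Seating Rules

A *seating rule* $f$ is a probability distribution over partitions of $\{1,2,\dots\}$. For a partition $\pi$ of $\{1,\dots,L\}$, let $f(\pi)$ be the probability that the random partition restricts to $\pi$. The empty partition has probability 1. A distribution over finite partitions can be *extended* to a rule by making all later elements singletons.

A weight sequence $a$ defines Kingman's paintbox rule $p_a$ [11]. Each integer independently picks the index $i\ge1$ with probability $a_i$, or stays alone with probability $a_0$. Integers with the same index form a block. We write

$$p_\Pi(\pi)\stackrel{\rm def}=\int p_a(\pi)\,d\Pi(a),\qquad \hat p(\pi)\stackrel{\rm def}=\sup_ap_a(\pi).$$

Taking $L$ weights equal to $1/L$ shows that $\hat p(\pi)\ge L^{-L}$.

Let $m_b(a)=\sum_{i\ge1}a_i^b$. The probability that each of several disjoint sets lies within a block is a product of these sums, one for each set of size $b\ge2$. Inclusion-exclusion over the pairs separated by $\pi$ writes $p_a(\pi)$ as a signed sum of at most $2^{L^2}$ such products. Hence

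$$|p_a(\pi)-p_{\tilde a}(\pi)|\le L\,2^{L^2}\max_{2\le b\le L}|m_b(a)-m_b(\tilde a)|. \tag{2}$$

Any sequence of rules $\mathbf f=(f_0,f_1,\dots)$ generates words as in the Chinese restaurant franchise [7, 8]. Each context $u$ holds an independent partition drawn from $f_{|u|}$, and numbers the *requests* it receives $1,2,\dots$. A request in the same block as an earlier one *joins* it and returns the same word. Any other request is passed to the parent. The empty context, which has no parent, draws a uniform word instead.

For a list $z=((u_1,y_1),\dots,(u_r,y_r))$, let $F_{\mathbf f}(z)$ be the probability that successive requests to $u_1,\dots,u_r$ return $y_1,\dots,y_r$. A *seating* records, for each context $u$, the partition $\pi_u$ of the requests it has received. It is *compatible* with $z$ if pairs answered by the same uniform draw carry the same word. Writing $|\pi|$ for the number of blocks of $\pi$,

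$$F_{\mathbf f}(z)=\sum_{\text{compatible seatings}}V^{-|\pi_\emptyset|}\prod_uf_{|u|}(\pi_u). \tag{3}$$

The range of summation does not depend on $\mathbf f$. Two sequences of rules can therefore be compared one seating at a time, and $V$ cancels in the comparison.

Write $F_{\mathbf\Pi}$ for the case $f_j=p_{\Pi_j}$. A sample from (1) can be produced by labeling the blocks of a $p_\Pi$-partition with independent draws from $G$; see also [5]. Applying this at each level gives

$$F_{\mathbf\Pi}(z)=E\prod_{i=1}^rG_{u_i}(y_i). \tag{4}$$

### 2.3 Vocabulary-Independent Backoff

Vocabularies are routinely changed, for instance by mapping all rare words to one symbol. Consistency under such changes forces the form (1). This is a version of Kingman's representation [11], and we include a proof for completeness.

**Proposition 1** Suppose that for every distribution $G$ on every finite set, $\mathcal K(G)$ is the law of a random distribution on that set. Suppose also that $G'\sim\mathcal K(G)$ implies $\psi G'\sim\mathcal K(\psi G)$ for every map $\psi$ between finite sets, where $\psi G$ is the image of $G$. Then $\mathcal K=\mathcal S(\Pi,\cdot)$ for some prior $\Pi$. Conversely, every $\mathcal S(\Pi,\cdot)$ has this property.

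**Proof:** The converse follows from (1). Let $U_M$ be uniform on $M$ points, and let $\Pi^{(M)}$ be the law of the sorted probabilities of a draw from $\mathcal K(U_M)$. Weight sequences form a compact set under coordinatewise convergence, so $\Pi^{(M)}$ converges to some $\Pi$ along a subsequence of the factorials. Since $a_i\le1/i$, each $m_b$ with $b\ge2$ is continuous. By (2), $p_{\Pi^{(M)}}(\pi)\to p_\Pi(\pi)$.

If $G$ has rational probabilities, then for all large $M$ in the subsequence $G=\psi U_M$ for some $\psi$. The law $\mathcal K(U_M)$ is invariant under permutations. A sample of size $L$ from $G'\sim\mathcal K(G)$ is therefore obtained by drawing a $p_{\Pi^{(M)}}$-partition, labeling its blocks without replacement from the $M$ points, and applying $\psi$. As $M\to\infty$, the labels become i.i.d. draws from $G$. Thus $\mathcal K(G)$ and $\mathcal S(\Pi,G)$ have the same moments and are equal.

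It remains to show that both laws are continuous in $G$. Mapping onto two points shows that $E\,G'(B)=g(G(B))$ for a fixed function $g$ and all sets $B$. This function is nonnegative and additive with $g(1)=1$, so $g(x)=x$. Now apply $\mathcal K$ to a coupling of $G$ and $\tilde G$ with off-diagonal mass $\epsilon$. The two marginals of the result have laws $\mathcal K(G)$ and $\mathcal K(\tilde G)$, and their expected total variation distance is at most $\epsilon$. The same argument applies to $\mathcal S(\Pi,\cdot)$. $\square$

## 3 Universal Compression

### 3.1 Redundancy

The worst-case and average-case redundancies of backoff sources are

$$\hat R_n(V,k)\stackrel{\rm def}=\inf_q\sup_{P\in\mathcal P_{V,k}}\max_{w_1^n}\log\frac{P(w_1^n)}{q(w_1^n)},\qquad
\bar R_n(V,k)\stackrel{\rm def}=\inf_q\sup_{P\in\mathcal P_{V,k}}E_P\log\frac{P(w_1^n)}{q(w_1^n)},$$

where $q$ ranges over distributions on $\mathcal A^n$. Clearly $\bar R_n\le\hat R_n$. Throughout, $\log$ is binary, $\ln$ is natural, and $C$ is an absolute constant whose value may change from line to line.

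Much is known about a single context. Orlitsky, Santhanam, and Zhang [12] showed that the pattern of an i.i.d. sequence, namely the partition of its positions according to their symbols, has diminishing per-symbol redundancy over any alphabet. Acharya et al. [13] showed that this redundancy is $n^{1/3}$ up to logarithmic factors. Santhanam, Sarwate, and Woo [14] showed that a Pitman-Yor rule with fixed parameters has linear pattern redundancy.

For general Markov sources over large vocabularies the results are negative. Dhulipala and Orlitsky [3] showed that the per-symbol pattern redundancy of first-order sources does not diminish. Tatwawadi, Jiao, and Weissman [4] showed that such sources need order $V^2$ words before their average per-word redundancy becomes small. In the related setting of competitive estimation, Falahatgar et al. [15] studied Kneser-Ney smoothing, and Han et al. [16] name the extension of their unigram results to longer contexts as an open direction.

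We will show that for fixed $k\ge1$, large $n$, and $V\ge n^{1/(k+3)}$, both $\hat R_n(V,k)$ and $\bar R_n(V,k)$ are

$$\begin{cases}\Theta\big(V^{2k/3}n^{1/3}\big), & \text{if } V^k\le n/\log^3n,\\[2pt] \Theta\big(n/\log^2n\big), & \text{if } V^k>n/\log^3n.\end{cases}$$

The upper bounds hold with an absolute constant for all $V$ and all $k\le\infty$.

### 3.2 Coding a Single Context

For a finite partition $\pi$, let $L(\pi)$ be its number of elements, and let $s(\pi)$ be the number that are not singletons. We bound the Shtarkov sum [17] of $\hat p$ over partitions with given $L$ and $s$.

The exponent $1/3$, and the use of Poisson sampling on a quadratic grid, come from the work on patterns [13]. We need a bound in terms of $s$ rather than $L$, with no logarithmic factor in the exponent. The dependence on $s$ is what will make the redundancy independent of the context length.

**Lemma 1** There is an absolute constant $C_1\ge1$ such that for all $L\ge1$ and $s\ge0$,

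$$\sum_{\pi:\ L(\pi)=L,\ s(\pi)=s}\hat p(\pi)\le\sqrt L\,e^{C_1s^{1/3}}.$$

**Proof:** There is one partition with $s=0$ and none with $s=1$, so let $s\ge2$. Given $a$, let $T_0,T_1,\dots$ be independent Poisson variables with means $\nu_i=La_i$. Let $\Phi$ be the multiset of those $T_i$, $i\ge1$, that are at least 2.

The total $\sum_{i\ge0}T_i$ equals $L$ with probability at least $1/(e\sqrt L)$. Conditioned on this event, $\Phi$ is distributed as the sizes of the nonsingleton blocks of a $p_a$-partition of $L$ elements. Partitions with the same block sizes are equally likely. Hence the sum in the lemma is at most

$$e\sqrt L\,\sum_\varphi\sup_a\Pr(\Phi=\varphi), \tag{5}$$

where $\varphi$ ranges over the at most $2^s$ multisets of integers $\ge2$ with sum $s$.

For $T$ Poisson with mean $\nu>0$, the ratio of $-\ln E\,e^{-T1\{T\ge2\}}$ to $\nu(1-e^{-\nu})$ is continuous and positive. It tends to $(1-e^{-2})/2$ at zero and to $1-e^{-1}$ at infinity, so it is at least some $c_0>0$. Put

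$$\mu=\sum_{i\ge1}\nu_i(1-e^{-\nu_i}).$$

Markov's inequality gives $\Pr(\Phi=\varphi)\le e^{s-c_0\mu}$. Sequences with $\mu>2s/c_0$ therefore contribute at most $2^se^{-s}\le1$ to the sum in (5), and we may assume $\mu\le2s/c_0$.

Next we attach random *tags* to the indices $i\ge1$, independently, in such a way that the law of a count given its tag does not depend on its mean. Each tag has a *cost*. Consider an index with mean $\nu$ and count $T$.

If $\nu<1$, the index is untagged when $T\le1$. Otherwise its tag is $T$ itself, with cost $T^2$. The expected cost is at most $2E\,T(T-1)=2\nu^2$.

If $\nu\ge1$, let

$$j=\lfloor\sqrt\nu\rfloor,\qquad \gamma_+=\ln\frac{\nu}{j^2},\qquad\gamma_-=\ln\frac{(j+1)^2}{\nu},$$

so that $0\le\gamma_\pm\le2/j$. Take the sign $+$ if $T\ge j^2$ and $-$ otherwise, and draw a Poisson variable $r$ with mean $\gamma_\pm|T-j^2|$. The tag is $(j,\pm,r)$, with cost $j^2(r+1)^4$. As a function of $t$, the joint probability of $T=t$ and this tag is proportional to

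$$\frac{j^{2t}(t-j^2)^r}{t!}\,1\{t\ge j^2\}\qquad\text{or}\qquad\frac{(j+1)^{2t}(j^2-t)^r}{t!}\,1\{t<j^2\},$$

according to the sign. Neither expression involves $\nu$. Moreover, $E(T-j^2)^4\le Cj^4$, so $E(r+1)^4\le C$ and the expected cost is at most $C\nu$.

In both cases the expected cost is at most $C\nu(1-e^{-\nu})$. Let $H$ be the histogram of the tags, which is almost surely finite. The law of $\Phi$ given $H$ does not depend on $a$, so

$$\sum_\varphi\sup_a\Pr(\Phi=\varphi)\le\sum_h\sup_a\Pr(H=h).$$

Let $\beta=s^{-2/3}$, let $\kappa_x$ be the cost of the tag $x$, and put $\Lambda(h)=\prod_x(1+\beta\kappa_x)^{h_x}$. By independence,

$$E\Lambda(H)\le e^{C\beta\mu}\le e^{Cs^{1/3}}.$$

Thus $\Pr(H=h)\le e^{Cs^{1/3}}/\Lambda(h)$. Summing a geometric series for each tag,

$$\sum_h\sup_a\Pr(H=h)\le e^{Cs^{1/3}}\prod_x\Big(1+\frac1{\beta\kappa_x}\Big).$$

Finally, $\sum_{j\ge1}\ln(1+y^2/j^2)\le\int_0^\infty\ln(1+y^2/t^2)\,dt\le4y$. The logarithm of the product is therefore at most

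$$4\beta^{-1/2}\Big(1+2\sum_{r\ge0}(r+1)^{-2}\Big)\le20s^{1/3}.$$

Substituting in (5) proves the lemma. $\square$

For each $L$ and each of the $L$ possible values of $s$, normalize $\hat p$ on the corresponding partitions and extend it to a rule. Mix these rules with weights $1/(L^2(L+1))$. The result is a rule $f^*$ such that for every nonempty $\pi$,

$$\ln\frac{\hat p(\pi)}{f^*(\pi)}\le C_1s(\pi)^{1/3}+\ln\big(2L(\pi)^4\big). \tag{6}$$

### 3.3 Sharing a Prior Among Contexts

A text may have order $n$ contexts, and applying (6) to each of them gives only a linear bound. For small contexts we need a loss that tends to zero. We obtain it by describing their common prior once.

From now on let

$$\ell=\ln n,\qquad s_0=\Big(\frac{\ell}{10C_1}\Big)^3,\qquad L_0=\lceil\ell^6\rceil.$$

Call $\pi$ *light* if $s(\pi)\le s_0$ and $L(\pi)\le L_0$. The next proof uses Maurey's method of approximating a mixture by a random sample of its components [18].

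**Lemma 2** For all large $n$ there is a set $\mathcal N$ of at most $e^{\sqrt n}$ seating rules with the following property. For every prior $\Pi$, some $f\in\mathcal N$ satisfies

$$\ln\frac{p_\Pi(\pi)}{f(\pi)}\le\begin{cases}n^{-1/80}, & \text{for all light }\pi,\\ C\big(s(\pi)^{1/3}+\ell\big), & \text{for all }\pi\text{ with }L(\pi)\le n.\end{cases}$$

**Proof:** Reveal a partition of the integers one element at a time, and stop as soon as it is not light. Let $\mathcal T$ be the set of possible outcomes. Every rule induces a distribution on $\mathcal T$, and the probability of a light partition is the sum of the probabilities of its extensions in $\mathcal T$.

Members of $\mathcal T$ have at most $L_1=L_0+1$ elements, of which at most $s_0+2$ are not singletons. Thus $\ln|\mathcal T|=O(\ell^7)$, and by Lemma 1, for large $n$,

$$S\stackrel{\rm def}=\sum_{\tau\in\mathcal T}\hat p(\tau)\le L_1^3\,e^{C_1(s_0+2)^{1/3}}\le n^{1/9}.$$

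Let $\epsilon=n^{-1/8}$. Divide the cube containing the vectors $(m_2(a),\dots,m_{L_1}(a))$ into cells of side $\epsilon L_1^{-L_1-1}2^{-L_1^2}$. Form a set $\mathcal W$ by taking one weight sequence from each occupied cell. Then $\ln|\mathcal W|=O(\ell^{18})$. By (2) and the bound $\hat p(\tau)\ge L_1^{-L_1}$, every $a$ has a representative $\tilde a\in\mathcal W$ with

$$|p_a(\tau)-p_{\tilde a}(\tau)|\le\epsilon\hat p(\tau)\qquad\text{for all }\tau\in\mathcal T.$$

Given $\Pi$, draw $R=\lceil n^{1/3}\rceil$ independent weight sequences from it. For each $\tau$, the values $p_a(\tau)$ lie in $[0,\hat p(\tau)]$. By Hoeffding's inequality, their average falls below $p_\Pi(\tau)-\epsilon\hat p(\tau)$ with probability at most $\exp(-n^{1/12})$. This is less than $1/|\mathcal T|$, so some draw succeeds for all $\tau$. Passing to representatives, we find $\tilde a^1,\dots,\tilde a^R\in\mathcal W$ with

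$$p_\Pi(\tau)\le\frac1R\sum_{i=1}^Rp_{\tilde a^i}(\tau)+2\epsilon\hat p(\tau)\qquad\text{for all }\tau\in\mathcal T.$$

The right side sums to $1+2\epsilon S\le1+2n^{-1/72}$. Normalize it, extend it to a rule $g$, and set

$$f=\Big(1-\frac1n\Big)g+\frac1nf^*.$$

For light $\pi$, the logarithm of $p_\Pi(\pi)/f(\pi)$ is at most $2n^{-1/72}+2/n\le n^{-1/80}$. The second bound follows from $f\ge f^*/n$ and (6). Finally, $f$ is determined by an element of $\mathcal W^R$, and $R\ln|\mathcal W|\le\sqrt n$ for large $n$. $\square$

## 4 The Universal Backoff Model

### 4.1 Short Contexts

Let $D=\lceil\ell^3\rceil$, and let $\bar F$ be the average of $F_{\mathbf f}$ over all $(f_0,\dots,f_D)\in\mathcal N^{D+1}$. One might expect each of the $D+1$ levels to add its own $n/\ell^2$ to the redundancy. This does not happen, because a request may pass through many levels but joins a block in at most one.

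**Lemma 3** Let $n$ be large, and let $z$ be a list of at most $n$ pairs whose contexts have length at most $D$. Let $c(u)$ be the number of pairs whose context ends in $u$. Then for every $\mathbf\Pi$,

$$\ln\frac{F_{\mathbf\Pi}(z)}{\bar F(z)}\le C\min\Big\{\frac n{\ell^2},\ \ n^{0.99}+\sum_{u:\,c(u)>s_0}c(u)^{1/3}\Big\}.$$

**Proof:** Choose $f_j\in\mathcal N$ for $\Pi_j$ by Lemma 2. Since $\bar F\ge e^{-(D+1)\sqrt n}F_{\mathbf f}$, Equation (3) shows that it suffices to bound

$$\sum_u\ln\frac{p_{\Pi_{|u|}}(\pi_u)}{f_{|u|}(\pi_u)}$$

for every seating. Write $L_u=L(\pi_u)$ and $s_u=s(\pi_u)$.

Each pair causes at most one request at each level, and at most one join altogether. A block of size $b\ge2$ accounts for $b-1\ge b/2$ joins. Hence

$$L_u\le c(u),\qquad\sum_uL_u\le(D+1)n,\qquad\sum_us_u\le2n.$$

The nonempty light partitions contribute at most $(D+1)n^{79/80}=O(n^{0.99})$. Each of the others contributes at most $C(s_u^{1/3}+\ell)$, and they are of two kinds.

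- If $s_u>s_0$, the contribution is at most $Cs_u/\ell^2$. These add up to $O(n/\ell^2)$.
- If $s_u\le s_0$ and $L_u>L_0$, the contribution is at most $C\ell$. There are at most $(D+1)n/L_0$ such contexts, so these also add up to $O(n/\ell^2)$.

This gives the first bound. For the second, a partition that is not light has $c(u)\ge L_u>s_0$, so its contribution is at most $Cc(u)^{1/3}$. $\square$

### 4.2 Contexts of Any Length

A source in $\mathcal P_{V,\infty}$ may use $n$ different priors on a text, and we cannot afford to describe them all. However, a join in a context longer than $D$ requires a long repeated string. Such strings can be coded cheaply by pointers, as in Lempel-Ziv coding [19].

**Lemma 4** For all large $n$ there is a distribution $q_n$ on $\mathcal A^n$ such that $\ln\big(P(w_1^n)/q_n(w_1^n)\big)\le Cn/\ell^2$ for all $P\in\mathcal P_{V,\infty}$ and all $w_1^n$.

**Proof:** Cut the positions into consecutive segments of length $D$, the last possibly shorter. A *plan* selects a possibly empty initial part of each segment. For each nonempty part it also selects an offset $d\ge1$ smaller than the first position of the segment. There are at most $n^{2\lceil n/D\rceil}=e^{O(n/\ell^2)}$ plans.

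A plan generates a text as follows. At a selected position $i$, it copies $w_{i-d}$. At any other position, it makes a request under $\bar F$ to the context $u_i$ formed by the last $\min(D,i-1)$ words. Let $q_n$ be the average of the resulting distributions over all plans.

Fix a text. Call $i$ a *repeat* if $w_{i-D}^i=w_{i'-D}^{i'}$ for some $D<i'<i$. In each segment containing a repeat, select the positions up to the last repeat $i$, with offset $i-i'$. This is a valid plan, and all its copies are correct. The set $I$ of unselected positions contains no repeat. The plan gives the text probability $\bar F(z)$, where $z=((u_i,w_i))_{i\in I}$.

Let $z^+=((w_1^{i-1},w_i))_{i\in I}$ be the same list with full contexts. Dropping the factors outside $I$ and using (4),

$$P_{\mathbf\Pi}(w_1^n)\le F_{\mathbf\Pi}(z^+).$$

Suppose that, in a seating compatible with $z^+$, the requests of positions $i'<i$ share a block in a context longer than $D$. Then these positions have the same word and the same $D$ preceding words, so $i$ is a repeat, which is impossible.

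All partitions in such contexts therefore consist of singletons. The seating is determined by its part on contexts of length at most $D$, and this part is a seating compatible with $z$. The remaining factors in (3) are at most 1, so $F_{\mathbf\Pi}(z^+)\le F_{\mathbf\Pi}(z)$. Lemma 3 completes the proof. $\square$

We can now state the main upper bound. For a text $w_1^n$, let $c(u)$ be the number of positions $i\le n$ for which $w_1^{i-1}$ ends in $u$.

**Theorem 1** There is an absolute constant $C$ such that every finite vocabulary has a sequential probability assignment $q$ with the following property. For all $n\ge2$, $0\le k\le\infty$, $P\in\mathcal P_{V,k}$, and all texts $w_1^n$,

$$\log\frac{P(w_1^n)}{q(w_1^n)}\le C\min\Big\{\frac n{\log^2n},\ V^{2k/3}n^{1/3}\Big\}.$$

If $k\le\ln^3n$, the left side is also at most

$$Cn^{0.99}+C\sum_{u:\ |u|\le k,\ c(u)>(\ln^3n)/C}c(u)^{1/3}.$$

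**Proof:** For $k\le\infty$, let $q^{(k)}$ use the rule $f^*$ in every context, and request each word from the context formed by the last $\min(k,i-1)$ words. By (3), (4), and (6), its redundancy against $\mathcal P_{V,k}$ is at most the largest value of $C\sum_uL_u^{1/3}$ over all seatings.

Level $j$ has $V^j$ contexts and receives at most $n$ requests. By Hölder's inequality,

$$\sum_uL_u^{1/3}\le\sum_{j\le k}V^{2j/3}n^{1/3}\le CV^{2k/3}n^{1/3}.$$

The sum is also at most $n^2$. This covers, uniformly in $V$, the finitely many $n$ that are too small for Lemmas 3 and 4.

For larger $n$, the distribution $q_n$ gives the bound $Cn/\log^2n$. For $k\le D$, let $q_{n,k}$ request each word under $\bar F$ from the last $\min(k,i-1)$ words. By Lemma 3, it satisfies the last bound of the theorem.

Extend $q_n$ and $q_{n,k}$ arbitrarily to infinite texts. Mix $q^{(\infty)}$, the $q^{(k)}$, the $q_n$, and the $q_{n,k}$ with weights proportional to $1$, $(k+2)^{-2}$, $n^{-2}$, and $n^{-3}$. In each case the cost of the weight is absorbed by the corresponding bound. The conditional probabilities of the mixture define $q$. $\square$

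The method needs to know neither the length of the text nor the memory of the source. The last bound shows that, for $k\le\ln^3n$, all the rare contexts together cost only $O(n^{0.99})$ bits.

## 5 The Lower Bound

We hide information in the prior. It will be spread over many randomly chosen weight sequences, each used by only a few contexts, and a constant fraction of them will be recoverable from the text. The packing used within one context follows the lower bounds for patterns [20, 13].

Fix $k\ge1$, let $n$ be large, and let $V\ge n^{1/(k+3)}$. Let $A$ be a large absolute constant, and let $B$ be large in terms of $A$ and $k$. Define

$$W=\min\Big\{V,\Big\lfloor\Big(\frac n{B\ell^3}\Big)^{1/k}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{\lfloor n/(k+1)\rfloor}{2(2W)^k}\Big\rfloor,\qquad m=\Big\lfloor\Big(\frac L{6A}\Big)^{1/3}\Big\rfloor.$$

We choose $B$ so that $m\ge40\ell$. If $W=V$, then $L\le n/V^k\le W^3$. If $W<V$, then $L=O(\ell^3)$, and so $L\le W$. In both cases $m/W\le(6A)^{-1/3}$.

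If $W=V$, let $\Pi_0$ be trivial, so that $G\stackrel{\rm def}=G_\emptyset$ is uniform. Otherwise let $\Pi_0$ be concentrated on $W$ weights equal to $1/W$, so that $G$ is the empirical distribution of $W$ uniform words. In both cases,

$$E\sum_w\big(G(w)-1/V\big)^2\le\frac1L,\qquad E\sum_wG(w)^2\le\frac2W. \tag{7}$$

A Hamming ball of radius $m/4$ covers at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Choose codewords greedily and keep those of the most common weight. This gives a constant-weight code $\mathcal C$ with minimum distance at least $m/4$ and $|\mathcal C|\ge e^{m/9}$.

For $\theta\in\mathcal C$, let $a(\theta)$ consist of the weights

$$\frac{Am(2j+\theta_j)}L,\qquad j=1,\dots,m,$$

in decreasing order. Their sum is at most $3Am^3/L\le1/2$. The remaining weight $a_0\ge1/2$ is the same for all $\theta$.

**Lemma 5** There is a decoder, depending on neither $\theta$ nor $G$, with the following property for every $\theta\in\mathcal C$. Draw $G$, form (1) with the weights $a(\theta)$, and sample $L$ words from the result. From these words the decoder recovers $\theta$ with probability at least $0.99$.

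**Proof:** Call the sampled distribution $G'$, let $Y_j$ be the word given the weight indexed by $j$ above, and let $T_w$ be the count of $w$ in the sample. Put

$$x_w=\frac{T_w-La_0/V}{Am},\qquad t_w=\sum_{j:\,Y_j=w}(2j+\theta_j).$$

Then

$$Am(x_w-t_w)=\big(T_w-LG'(w)\big)+La_0\big(G(w)-1/V\big).$$

Given $G$ and $G'$, the first terms have mean zero and total variance at most $L$. By (7) and $L\le48Am^3$,

$$E\sum_w(x_w-t_w)^2\le\frac{2L}{A^2m^2}\le\frac{96m}A.$$

Let $X$ be the number of words with $|x_w-t_w|\ge1/2$, plus the number of indices $j$ that share their word with another index. Then

$$EX\le\frac{384m}A+\frac{2m^2}W\le\Big(\frac{384}A+\frac2{(6A)^{1/3}}\Big)m.$$

For large $A$, Markov's inequality gives $X<m/8$ with probability at least $0.99$.

Let $\mathcal Z$ be the set of nonzero integers obtained by rounding the $x_w$, and let $\mathcal Z_\theta=\{2j+\theta_j:1\le j\le m\}$. Each of $\mathcal Z\setminus\mathcal Z_\theta$ and $\mathcal Z_\theta\setminus\mathcal Z$ has at most $X$ elements. The sets of two distinct codewords have a symmetric difference of size at least $m/2$. When $X<m/8$, the codeword whose set is closest to $\mathcal Z$ is therefore $\theta$. $\square$

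**Theorem 2** For every integer $k\ge1$ there are $c_k>0$ and $n_k$ such that for all $n\ge n_k$ and $V\ge n^{1/(k+3)}$,

$$\bar R_n(V,k)\ge c_k\min\Big\{\frac n{\log^2n},\ V^{2k/3}n^{1/3}\Big\}.$$

**Proof:** Let $K=\lfloor(W/2)^k\rfloor$, and draw $\Theta=(\theta^1,\dots,\theta^K)$ uniformly from $\mathcal C^K$. Define $P_\Theta\in\mathcal P_{V,k}$ as follows. The prior $\Pi_0$ is as above, $\Pi_k$ chooses $a(\theta^J)$ for a uniform index $J$, and all other priors are trivial. Every word of the text is then drawn from a distribution that is at least $G/2$.

For a context $u$ of length $k$, let $J_u$ be its index. Give $u$ a tape of i.i.d. words from $G_u$, from which its successors in the text are read in order.

We use twice the fact that $t$ uniform draws from at least $t$ values give at least $0.6t$ distinct values, with probability tending to one as $t\to\infty$. Indeed, the mean is at least $(1-1/e)t$, and the bounded differences inequality applies.

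In particular, with probability $1-o(1)$ at least $W/2$ words have $G(w)\ge1/W$. As a function of $G$, choose a set $\mathcal U$ of $K$ contexts of length $k$, made of such words whenever possible. Three further events are likely.

1. *Every $u\in\mathcal U$ has at least $L$ successors in the text.* Cut the text into $\lfloor n/(k+1)\rfloor$ segments of length $k+1$. Given all the context distributions and the past, a segment begins with $u$ with probability at least $(2W)^{-k}$. The number of such segments thus dominates a binomial variable with mean at least $2L$. By the Chernoff bound, the event fails with probability at most $Ke^{-L/4}+o(1)=o(1)$.

2. *The indices $J_u$, $u\in\mathcal U$, take at least $0.6K$ distinct values.* This has probability $1-o(1)$.

3. *The decoder errs on the first $L$ words of at most $0.1K$ of the tapes of $\mathcal U$.* Given $G$, all tapes have the same law. By Lemma 5 and Markov's inequality, this has probability at least $0.9$.

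For any text, let $\mathcal L$ be the set of codewords decoded from the first $L$ successors of those contexts of length $k$ that have at least $L$ successors. Then $|\mathcal L|\le n$. Let $\mathcal E$ be the event that $\theta^i\in\mathcal L$ for at least $K/2$ indices $i$. The three events imply $\mathcal E$, so $\mathcal E$ has probability at least $1/2$ when the text is drawn from $P_\Theta$.

If instead the text is drawn from any distribution $q$, independently of $\Theta$, then $m\ge40\ell$ gives

$$\Pr(\mathcal E)\le2^K\Big(\frac n{|\mathcal C|}\Big)^{K/2}\le2^Ke^{-Km/24}\le e^{-Km/25}.$$

Applying the data-processing inequality to the indicator of $\mathcal E$,

$$E_\Theta E_{P_\Theta}\ln\frac{P_\Theta(w_1^n)}{q(w_1^n)}\ge\frac{Km}{50}-\ln2.$$

Up to a factor depending on $k$, $Km$ equals $W^{2k/3}n^{1/3}$. Since $W^k\ge\min\{V^k,n/(2B\ell^3)\}$, the theorem follows. $\square$

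Theorems 1 and 2 give the formula announced in Section 3.1. They also determine the order of the redundancy for unbounded memory whenever the vocabulary grows at least polynomially. For fixed $\epsilon>0$ and $V\ge n^\epsilon$, taking $k=\lceil1/\epsilon\rceil$ in Theorem 2 shows that both $\bar R_n(V,\infty)$ and $\hat R_n(V,\infty)$ are $\Theta(n/\log^2n)$.

## 6 Comparison with Standard Smoothing Methods

Consider a bigram method run sequentially, with counts taken from the preceding text. After the word $u$ it predicts

$$q(w\mid\text{past})=\lambda q_0(w)+(1-\lambda)q_1(w), \tag{8}$$

where $q_0$ is any distribution on the words already seen after $u$, and $\lambda=0$ if there are none. We assume that the backoff distribution satisfies

$$q_1(w)\le C_2\,\frac{c(w)+1}{N}, \tag{9}$$

where $c(w)$ is the count of $w$ so far, $N$ is the number of distinct words so far, and $C_2$ is fixed. Let $N_1(u\cdot)$, $N_2(u\cdot)$, and $N_{3+}(u\cdot)$ be the numbers of words seen after $u$ once, twice, and at least three times.

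The Jelinek-Mercer, absolute discounting, Kneser-Ney, modified Kneser-Ney, and interpolated additive models, as described in [1], satisfy (8) and (9) for fixed additive constants. In all of them, including the versions that cluster contexts by total or average count, $\lambda$ depends only on the total count of the context and on $N_1(u\cdot)$, $N_2(u\cdot)$, $N_{3+}(u\cdot)$.

**Theorem 3** There is an absolute constant $c>0$ such that the following holds for $V=n$, when $n$ is large in terms of $C_2$, for methods satisfying (8) and (9).

(a) If $\lambda$ is any function of the multiset of counts in the current context, then some $P\in\mathcal P_{V,1}$ has $E_P\log\big(P(w_1^n)/q(w_1^n)\big)\ge cn$.

(b) There is a single $P\in\mathcal P_{V,1}$ for which this inequality holds for every method whose $\lambda$ depends only on the four statistics above.

**Proof:** Let $a=(\frac14,\frac14,0,\dots)$ and $b=(\frac14,\frac18,0,\dots)$. Consider three sources with trivial $\Pi_0$, in which $\Pi_1$ is concentrated on $a$, concentrated on $b$, or uniform on the two.

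For $(x,y)\in\{(4,4),(5,3)\}$, say that a word $u$ has *kind* $(x,y)$ if it has at least nine successors, and the first eight consist of two words with counts $x$ and $y$.

Under each source, each kind has probability bounded away from zero. To see this, use tapes as in Theorem 2. The first eight words on the tape of $u$ have the required form with probability bounded away from zero. Given this tape, each step from another word leads to $u$ with probability at least $1/(2n)$. So $u$ appears in each ninth of $w_1^{n-1}$ with probability bounded away from zero.

Consider the probability, given the past, that the ninth successor is new in the context $u$. The distributions $G_u$ are independent, so this probability depends only on the first eight successors. By (3), their hidden partition equals the observed one with conditional probability $1-O(1/n)$. For this partition,

$$\rho=\frac{p_b(\pi)}{p_a(\pi)}=\frac{2^{-x}+2^{-y}}2,$$

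which is $1/16$ for one kind and $5/64$ for the other. The probability of a new word is therefore $\alpha+O(1/n)$, where for the three sources

$$\alpha=\frac12,\qquad\alpha=\frac58,\qquad\alpha=\frac12+\frac{\rho}{8(1+\rho)}.$$

By (9), the method gives a new word probability $1-\lambda+O(n^{-1/4})$, with two exceptions. The first is that $N<n^{3/4}$, which affects at most $n^{3/4}$ contexts. The second is that one of the two observed words occurs more than $\sqrt n$ times. There are at most $\sqrt n$ such words. Each distinct bigram requires its own uniform draw, and with probability $1-o(1)$ no word is drawn more than $\ln n$ times in $n$ draws. The expected number of exceptional contexts is thus $o(n)$.

In (a), $\lambda$ has one value for the kind $(4,4)$, while $\alpha$ differs between the first two sources. In (b), $\lambda$ has the same value for both kinds, while under the third source $\alpha$ does not. In either case, for some source and kind, an expected $\Omega(n)$ positions have true and predicted probabilities of a new word that differ by a constant. The chain rule and Pinsker's inequality give the theorem. $\square$

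Part (a) shows that a method of this form must share information about its backoff weights among contexts. Part (b) shows that sharing it through the usual statistics is not enough, even if the weights are tuned with full knowledge of the source.

## 7 Discussion

Backoff sources allow an arbitrary prior at each of infinitely many levels, and yet they can be compressed with per-word redundancy $O(1/\log^2n)$ over every vocabulary. Within this model space, that answers the question of [1] about how much a new smoothing method could gain. No choice of priors, even one made after reading the text, improves on the method of Theorem 1 by more than $O(1/\log^2n)$ bits per word. For vocabularies of at least polynomial size, no method can offer a guarantee of smaller order.

The main open problem is computational. Our mixture has superpolynomially many components, each a sum over seatings, and we do not know whether a polynomial-time method can achieve even $o(n)$ redundancy against $\mathcal P_{V,\infty}$ uniformly in $V$. The constants are large, and we make no claim about performance on existing corpora. Theorem 3 does suggest a practical experiment: clustering rare contexts by their whole multiset of counts, instead of their total or average count.

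Two other questions remain. The lower bound assumes a vocabulary of at least polynomial size, and we have not determined the redundancy for unbounded memory over smaller ones. One could also let the prior of a context depend on the weights of its parent, and ask how much such dependence can be allowed before universal compression fails.

## References

[1] N. Jevtić and A. Orlitsky. A universal compression perspective of smoothing. Manuscript, University of California, San Diego.

[2] S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech and Language*, 13:359–394, 1999.

[3] A. K. Dhulipala and A. Orlitsky. Universal compression of Markov and related sources over arbitrary alphabets. *IEEE Transactions on Information Theory*, 52(9), 2006.

[4] K. S. Tatwawadi, J. Jiao, and T. Weissman. Minimax redundancy for Markov chains with large state space. arXiv:1805.01355, 2018.

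[5] F. Bassetti, R. Casarin, and L. Rossini. Hierarchical species sampling models. *Bayesian Analysis*, 15(3), 2020. arXiv:1803.05793.

[6] D. J. C. MacKay and L. C. Bauman Peto. A hierarchical Dirichlet language model. *Natural Language Engineering*, 1(3):289–308, 1995.

[7] Y. W. Teh, M. I. Jordan, M. J. Beal, and D. M. Blei. Hierarchical Dirichlet processes. *Journal of the American Statistical Association*, 101:1566–1581, 2006.

[8] Y. W. Teh. A hierarchical Bayesian language model based on Pitman-Yor processes. In *Proceedings of COLING/ACL*, 2006.

[9] F. Wood, C. Archambeau, J. Gasthaus, L. James, and Y. W. Teh. A stochastic memoizer for sequence data. In *Proceedings of ICML*, 2009.

[10] R. Kneser and H. Ney. Improved backing-off for m-gram language modeling. In *Proceedings of ICASSP*, 1:181–184, 1995.

[11] J. F. C. Kingman. The representation of partition structures. *Journal of the London Mathematical Society*, 18:374–380, 1978.

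[12] A. Orlitsky, N. P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50(7):1469–1481, 2004.

[13] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Tight bounds for universal compression of large alphabets. In *Proceedings of ISIT*, 2013.

[14] N. P. Santhanam, A. D. Sarwate, and J. O. Woo. Redundancy of exchangeable estimators. *Entropy*, 16(10), 2014. arXiv:1407.5383.

[15] M. Falahatgar, M. Ohannessian, A. Orlitsky, and V. Pichapati. Towards competitive N-gram smoothing. In *Proceedings of AISTATS*, 2020.

[16] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good-Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

[17] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

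[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[19] J. Ziv and A. Lempel. A universal algorithm for sequential data compression. *IEEE Transactions on Information Theory*, 23(3):337–343, 1977.

[20] G. I. Shamir. Universal lossless compression with unknown alphabets: the average case. *IEEE Transactions on Information Theory*, 52(11), 2006. arXiv:cs/0603068.
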